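\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\RR{{\mathbb R}}
\def\K{{\mathcal K}}
\def\Q{{\mathcal Q}}
\def\p{\partial}
\def\ep{\varepsilon}
\def\la{\lambda}
\def\prox{\operatorname{prox}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}

\begin{document}

\title[Length of iterates under growth error bound conditions]
{On the length of proximal and heavy ball iterates under growth error bound conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we ask which growth error bound conditions $d(x,S)\le\varphi(f(x)-f_*)$ force the
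iterates of a convex minimization method to have finite length. For the proximal point algorithm and
the subgradient flow in Hilbert spaces we first compute the worst-case length exactly, for every
$\varphi$. It is finite if and only if $\int_0 \varphi(s)\,s^{-1}|\log s|^{-1/2}\,ds<\infty$, a condition
under which the Kurdyka-{\L}ojasiewicz inequality may fail. For growth of order $p$, the factor $p$ in
the known length estimate improves to the optimal factor $\sqrt p$. We then consider the adaptive heavy
ball method of Jin. When momentum coefficients up to one are allowed, we show that the sharp test becomes
$\int_0\varphi(s)^2s^{-3/2}\,ds<\infty$. In particular, growth of order $p$ guarantees finite length for
this method exactly when $p<4$, with counterexamples already in $\RR^4$.
\end{abstract}

\maketitle

\section{\bf Introduction}

Let $X$ be a real Hilbert space and let $f:X\to(-\infty,\infty]$ be a proper, lower semi-continuous,
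convex function with minimum value $f_*$ and nonempty set of minimizers $S$. As in \cite{J2023}, we write
$\K(0,\eta)$ for the set of concave functions $\varphi\in C[0,\eta)\cap C^1(0,\eta)$ with $\varphi(0)=0$
and $\varphi'>0$. The growth error bound condition at $\bar x\in S$ reads
\begin{align}\label{GEB}
d(x,S)\le\varphi(f(x)-f_*),\quad\forall x\in B_r(\bar x)\cap\{f<f_*+\eta\},
\end{align}
and the Kurdyka-{\L}ojasiewicz (KL) condition reads
\begin{align}\label{KL}
\psi'(f(x)-f_*)\,d(0,\p f(x))\ge1,\quad\forall x\in B_r(\bar x)\cap\{f_*<f<f_*+\eta\},
\end{align}
where $r,\eta>0$ and $\varphi,\psi\in\K(0,\eta)$. When $\varphi(s)=Cs^{1/p}$ we speak of growth of
order $p$.

Jin \cite{J2023} deduced a growth error bound from (\ref{KL}) by means of the proximal point algorithm
\begin{align}\label{PPA}
x_k=\prox_{\tau_kf}(x_{k-1}):=\arg\min_{z\in X}\left\{f(z)+\frac1{2\tau_k}\|z-x_{k-1}\|^2\right\},
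\quad\tau_k>0.
\end{align}
The proof has two steps: the KL condition bounds the length $\sum_k\|x_k-x_{k-1}\|$, and the length
bounds the distance to $S$. Jin then introduced an adaptive heavy ball method and analyzed it from the
growth error bound directly, without estimating its length. This suggests reversing the second step.
How long can the path of either method be, if all we know about the convex function $f$ is (\ref{GEB})?

In $\RR^n$, proximal sequences and solutions of the subgradient flow $\dot x(t)\in-\p f(x(t))$ always
have finite length, with a bound that depends on $n$ (\cite{DDDL2015,MP1991}). In infinite dimensions the
flow need not even converge strongly (\cite{B1978}), and the characterization of finite length is recorded
as an open problem in \cite[\S4.1]{BDLM2010}, with reference to \cite{B1973}. To our knowledge, the best
available criterion in terms of $\varphi$ goes through the KL condition. Convexity gives
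$f(x)-f_*\le d(0,\p f(x))\,d(x,S)$, so (\ref{GEB}) implies (\ref{KL}) with
\begin{align}\label{old}
\psi(\Delta)=\int_0^\Delta\frac{\varphi(s)}s\,ds
\end{align}
whenever this integral converges, and the length is then at most $\psi(\Delta)$ for
$\Delta=f(x_0)-f_*$; see \cite{BDLM2010,BNPS2017}. For smooth functions, length estimates in terms of
condition numbers are given in \cite{GBR2021}. The influence of finite length on the decay of $f(x(t))$ is
studied in \cite{SW2023}.

We will determine the worst-case length under (\ref{GEB}) exactly. For $0<\Delta<\eta$, let $\Phi$ be the
largest convex function on $[0,\infty)$ lying below $y\mapsto\frac12\varphi(\Delta e^{-y})^2$, and set
\begin{align}\label{Lambda}
\Lambda_\varphi(\Delta):=\int_0^\infty\sqrt{-\Phi'(y)}\,dy\in(0,\infty].
\end{align}
In Section 2 we will show that $\Lambda_\varphi(f(x_0)-f_*)$ bounds the length of every proximal sequence
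and of the subgradient flow. In Section 3 we will construct, for every $\varphi$, a function whose flow
attains this bound. The number $\Lambda_\varphi(\Delta)$ is finite if and only if
\begin{align}\label{test1}
\int_0\frac{\varphi(s)}{s\sqrt{\log(1/s)}}\,ds<\infty,
\end{align}
where $\int_0$ denotes an integral over a small interval with left endpoint $0$. For
$\varphi(s)=|\log s|^{-\gamma}$ this means $\gamma>1/2$, whereas (\ref{old}) requires $\gamma>1$. For
growth of order $p$ we obtain the optimal bound $\sqrt p\,\varphi(\Delta)$, whereas (\ref{old}) gives
$p\,\varphi(\Delta)$.

In Section 4 we will turn to the adaptive heavy ball method of \cite{J2023}, which has since been extended
to ill-posed problems in \cite{JH2024}. Like (\ref{PPA}), it never increases the distance to any minimizer,
and if its momentum coefficients are capped at a small value, then (\ref{test1}) again gives finite
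length. The answer changes for caps close to one or larger, including the cap used in the experiment of
\cite{J2023}. We will prove that
\begin{align}\label{test2}
\int_0\frac{\varphi(s)^2}{s^{3/2}}\,ds<\infty
\end{align}
is then sufficient, and that it is necessary among all $\varphi$ with $\varphi(s)/\sqrt s\to\infty$ as
$s\to0$, even in $\RR^4$. Thus this method can travel an infinite distance on a smooth convex function
with growth of order four, although such a function satisfies the KL condition.

\section{\bf Growth error bound conditions imply length estimates}

Our approach is to parametrize a path by the value $s=f-f_*$. If $u(s)\,ds$ is the length spent between
the levels $s$ and $s+ds$, then the usual argument bounds $u(s)$ pointwise by $\varphi(s)/s$. We will use
instead the integrated constraint
\begin{align}\label{con}
2\int_0^st\,u(t)^2\,dt\le\varphi(s)^2,\quad\forall s\in(0,\Delta].
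\end{align}
We begin with the corresponding extremal problem.

\begin{lemma}\label{lem:var}
Let $\varphi\in\K(0,\eta)$ and $0<\Delta<\eta$. Every measurable $u\ge0$ satisfying (\ref{con}) obeys
$\int_0^\Delta u(s)\,ds\le\Lambda_\varphi(\Delta)$. Equality holds for some positive, continuous,
nonincreasing function $u$ on $(0,\Delta]$ satisfying (\ref{con}).
\end{lemma}

\begin{proof}
Let $P(y):=\frac12\varphi(\Delta e^{-y})^2$. The concavity of $\varphi$ gives $P(y)\ge P(0)e^{-2y}$, and
hence
$$
P(0)e^{-2y}\le\Phi(y)\le P(y).
$$
Thus $\Phi$ is positive, tends to $0$ at infinity, and has a finite right derivative at $0$. Call $y$ a
contact point if $\Phi(y)=P(y)$; in particular $0$ is one. At a contact point $y>0$ the convex function
$\Phi$ is differentiable with $\Phi'(y)=P'(y)$. Near any other $y>0$ it is affine, since otherwise we could
enlarge it by a short chord. Consequently $w:=\sqrt{-\Phi'}$ is positive, continuous and nonincreasing on
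$[0,\infty)$, tends to $0$, and satisfies $\int_y^\infty w^2=\Phi(y)$.

Put $\ell(y):=su(s)$ with $s=\Delta e^{-y}$. Then $\int_0^\Delta u=\int_0^\infty\ell$, and (\ref{con})
says that $\int_y^\infty\ell^2\le P(y)$ for all $y\ge0$. For $\la>0$ the set $\{y>0:1/w(y)>\la\}$ is an
interval $(y_\la,\infty)$. Its endpoint is a contact point, because $w$ is locally constant elsewhere.
Therefore
$$
\int_0^\infty\frac{\ell^2}w\,dy=\int_0^\infty\!\!\int_{y_\la}^\infty\ell^2\,dy\,d\la
\le\int_0^\infty\!\!\int_{y_\la}^\infty w^2\,dy\,d\la=\int_0^\infty w\,dy.
$$
Integrating $2\ell\le w+\ell^2/w$ yields the asserted inequality.

The choice $\ell=w$ satisfies (\ref{con}) and gives equality. The corresponding $u$ is nonincreasing if
$e^yw(y)$ is nondecreasing. At a contact point $y>0$ we have
$$
e^{2y}w(y)^2=\Delta^2\,\frac{\varphi(s)}s\,\varphi'(s),\qquad s=\Delta e^{-y},
$$
and the right hand side is nondecreasing in $y$ by concavity. Now let $0<y_1<y_2$. If $[y_1,y_2]$ contains
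no contact point, then $w(y_1)=w(y_2)$. Otherwise $w(y_i)=w(c_i)$, where $c_1$ and $c_2$ are the first and
the last contact points in $[y_1,y_2]$. In both cases $e^{y_1}w(y_1)\le e^{y_2}w(y_2)$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $f:X\to(-\infty,\infty]$ be a proper, lower semi-continuous, convex function satisfying (\ref{GEB}).
Let $x_0\in B_r(\bar x)$ with $\Delta:=f(x_0)-f_*\in(0,\eta)$. Then, for arbitrary step-sizes $\tau_k>0$,
the sequence (\ref{PPA}) satisfies
$$
\sum_{k=1}^\infty\|x_k-x_{k-1}\|\le\Lambda_\varphi(\Delta).
$$
The same bound holds for the length of the subgradient flow starting from $x_0$.
\end{theorem}

\begin{proof}
Write $s_k:=f(x_k)-f_*$, $d_k:=d(x_k,S)$ and $l_k:=\|x_k-x_{k-1}\|$, and recall that
$g_k:=(x_{k-1}-x_k)/\tau_k\in\p f(x_k)$. If $l_k=0$, then $x_{k-1}\in S$ and the sequence stays there, so we
only consider indices with $l_k>0$. The subgradient inequality gives
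\begin{align}\label{p1}
s_{k-1}-s_k\ge l_k^2/\tau_k,\qquad s_k\le\|g_k\|d_k,
\end{align}
and, for every $z\in S$,
\begin{align}\label{p2}
\|x_{k-1}-z\|^2-\|x_k-z\|^2=l_k^2+2\tau_k\ip{g_k}{x_k-z}\ge l_k^2+2\tau_ks_k.
\end{align}
In particular, all iterates remain in the set where (\ref{GEB}) holds, and so $d_k\le\varphi(s_k)$.

Define $u(s):=u_k:=l_k/(s_{k-1}-s_k)$ for $s\in(s_k,s_{k-1}]$, and $u(s):=0$ for $s\le\inf_ks_k$. Then
$\int_0^\Delta u=\sum_kl_k$, so by Lemma \ref{lem:var} it suffices to verify (\ref{con}). From (\ref{p1}) we
have $u_k\le\tau_k/l_k=1/\|g_k\|$ and thus $u_ks_k\le d_k$. Using also (\ref{p2}), we get
\begin{align}\label{p3}
2\int_{s_k}^{s_{k-1}}t\,u(t)^2\,dt=l_k^2+2s_kl_ku_k\le l_k^2+2\tau_ks_k\le d_{k-1}^2-d_k^2.
\end{align}
Summing (\ref{p3}) over the indices larger than $k$ shows that, for $s\in[s_k,s_{k-1}]$,
$$
\left(2\int_0^st\,u(t)^2\,dt\right)^{1/2}\le H(s):=\sqrt{d_k^2-u_k^2s_k^2+u_k^2s^2}.
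$$
The function $H$ is convex because $d_k^2-u_k^2s_k^2\ge0$. Moreover $H(s_k)=d_k\le\varphi(s_k)$, and
$H(s_{k-1})\le d_{k-1}\le\varphi(s_{k-1})$ by (\ref{p3}). Since $\varphi$ is concave, it follows that
$H\le\varphi$ on $[s_k,s_{k-1}]$. This proves (\ref{con}).

The flow satisfies the exponential formula $x(t+a)=\lim_{n\to\infty}(\prox_{(a/n)f})^n(x(t))$, see
\cite{B1973}. As proximal mappings are nonexpansive, the vertices of any polygon inscribed in the flow are
limits of points taken, in the same order, from proximal sequences starting at $x_0$. Hence the polygon has
length at most $\Lambda_\varphi(\Delta)$.
\end{proof}

We next evaluate $\Lambda_\varphi$. The comparison in (ii) is a variant of the classical inequalities of
Copson and Stechkin between a monotone sequence and its $\ell^2$ tails.

\begin{proposition}\label{prop:eval}
Let $\varphi\in\K(0,\eta)$ and $0<\Delta<\eta$.
\begin{enumerate}[leftmargin=0.9cm]
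\item[\emph{(i)}] If $s\varphi(s)\varphi'(s)$ is nondecreasing on $(0,\Delta]$, then
$$
\Lambda_\varphi(\Delta)=\int_0^\Delta\sqrt{\frac{\varphi(s)\varphi'(s)}s}\,ds.
$$
In particular $\Lambda_\varphi(\Delta)=\sqrt p\,\varphi(\Delta)$ for $\varphi(s)=Cs^{1/p}$ with $p\ge1$.
\item[\emph{(ii)}] In general,
$$
\frac J{\sqrt2\,\pi}\le\Lambda_\varphi(\Delta)\le\sqrt2\,J,\quad\mbox{where }
J:=\int_0^\Delta\frac{\varphi(s)}{s\sqrt{\log(\Delta/s)}}\,ds.
$$
Hence $\Lambda_\varphi(\Delta)<\infty$ if and only if (\ref{test1}) holds.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $P$ and $w$ be as in the proof of Lemma \ref{lem:var}. Since $-P'(y)=s\varphi(s)\varphi'(s)$ for
$s=\Delta e^{-y}$, the hypothesis of (i) says that $P$ is convex. Then $\Phi=P$ and (i) follows.

For (ii), note that $J=\sqrt2\int_0^\infty\sqrt{P(y)/y}\,dy$. Since $w$ is nonincreasing,
$y\,w(2y)^2\le\Phi(y)\le P(y)$, which gives the upper bound. For the lower bound, write
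$w(y)=\nu((y,\infty))$ with a positive measure $\nu$. By Minkowski's inequality,
$$
\sqrt{\Phi(y)}=\|w\|_{L^2(y,\infty)}\le\int_{(y,\infty)}\sqrt{a-y}\,d\nu(a).
$$
As $\int_0^a\sqrt{(a-y)/y}\,dy=\pi a/2$, we obtain
$\int_0^\infty\sqrt{\Phi(y)/y}\,dy\le\frac\pi2\Lambda_\varphi(\Delta)$. Finally, the affine function
$t\mapsto P(2y)(1-t/(2y))$ lies below $P$ on $[0,\infty)$, so $\Phi(y)\ge P(2y)/2$. Therefore
$\int_0^\infty\sqrt{\Phi(y)/y}\,dy\ge J/(2\sqrt2)$.
\end{proof}

\begin{remark}
Suppose that $f-f_*\ge\frac\mu2d(\cdot,S)^2$ and that $\nabla f$ is $L$-Lipschitz continuous. Then
$s':=\mu d_0^2/2\le\Delta\le Ld_0^2/2$, and (\ref{p3}) gives $2\int_0^\Delta t\,u(t)^2\,dt\le d_0^2$.
Applying Lemma \ref{lem:var} on $(0,s']$ and the Cauchy-Schwarz inequality on $[s',\Delta]$, we see that the
length in Theorem \ref{thm:upper} is at most
$$
\left(\sqrt2+\sqrt{\tfrac12\log(L/\mu)}\right)d(x_0,S).
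$$
A bound of this order was proved in \cite{GBR2021} for quadratic functions.
\end{remark}

\section{\bf Convex functions with paths of maximal length}

We now show that Theorem \ref{thm:upper} cannot be improved for any $\varphi$. The construction uses a
positively homogeneous function for which one proximal step lands exactly on the subgradient flow. Such a
coincidence is known from nonlinear spectral theory, see \cite{BGMEC2016}. Here it lets us prescribe the
speed of the flow while keeping equality in (\ref{p1}), first part, and in (\ref{p2}) as the step-sizes tend
to zero.

\begin{theorem}\label{thm:sharp}
Let $X$ be infinite-dimensional, $\varphi\in\K(0,\eta)$ and $0<\Delta<\eta$. There exist a proper, lower
semi-continuous, convex function $f$ on $X$ with $S=\{0\}$ and $f_*=0$, satisfying (\ref{GEB}) for every
$r>0$, and a point $x_0$ with $f(x_0)=\Delta$, such that
\begin{enumerate}[leftmargin=0.9cm]
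\item[\emph{(i)}] the subgradient flow starting from $x_0$ has length $\Lambda_\varphi(\Delta)$;
\item[\emph{(ii)}] for every $\tau>0$, the sequence (\ref{PPA}) with $\tau_k\equiv\tau$ has length at least
$\Lambda_\varphi(\Delta)-c\tau$, where $c<\infty$ is independent of $\tau$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $u$ be the extremal function from Lemma \ref{lem:var} and let $T:=\int_0^\Delta u^2\in(0,\infty]$. For
$0\le t<T$ define $E(t)$ and $v(t)$ by
$$
\int_{E(t)}^\Delta u(s)^2\,ds=t,\qquad v(t):=\frac1{u(E(t))},
$$
and let $E(t)=v(t)=0$ for $t\ge T$. Then $v$ is nonincreasing and $E(t)=\int_t^\infty v^2$. The substitution
$s=E(t)$ and (\ref{con}) give
\begin{align}\label{s1}
\int_0^\infty v=\int_0^\Delta u=\Lambda_\varphi(\Delta),\qquad
2\int_t^\infty E=2\int_0^{E(t)}s\,u(s)^2\,ds\le\varphi(E(t))^2.
\end{align}

We may take $X=L^2(0,v(0)^2)$, since this space is isometric to a closed subspace of $X$, outside of which
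we can set $f=\infty$. Let $g(t)\in X$ be the characteristic function of $(0,v(t)^2)$, so that
$\ip{g(t)}{g(t')}=v(\max\{t,t'\})^2$. Define $x(t):=\int_t^\infty g(t')\,dt'$, where the integral is taken
pointwise. By Tonelli's theorem and (\ref{s1}),
\begin{align}\label{s2}
\|x(t)\|^2=2\int_t^\infty E\le\varphi(E(t))^2.
\end{align}
Let $\phi:=\varphi^{-1}$ on $[0,\varphi(\Delta)]$ and $\phi:=\infty$ on $(\varphi(\Delta),\infty)$. This
function is convex, nondecreasing and lower semi-continuous. Set
$$
f_0(x):=\max_{0\le a\le v(0)^2}\int_0^ax,\qquad f(x):=\max\{f_0(x),\phi(\|x\|)\}.
$$
Then $f$ is proper, lower semi-continuous and convex, and its only minimizer is $0$. It satisfies
(\ref{GEB}) because $f(x)\ge\phi(\|x\|)$.

The function $x(t)\in X$ is nonnegative, vanishes outside $(0,v(t)^2)$, and has integral $E(t)$. Hence
$$
f_0(x(t))=E(t)=\ip{g(t')}{x(t)}\quad\mbox{for all }t'\le t.
$$
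By (\ref{s2}) we also have $f(x(t))=E(t)$. Since $f\ge\ip{g(t')}{\cdot}$ on $X$, we conclude that
\begin{align}\label{s3}
g(t')\in\p f(x(t))\quad\mbox{for all }0\le t'\le t.
\end{align}
In particular $x(\cdot)$ is the subgradient flow starting from $x_0:=x(0)$. Its speed is
$\|g(t)\|=v(t)$, so (i) follows from (\ref{s1}).

Averaging (\ref{s3}) over $t'\in[t-\tau,t]$ gives $(x(t-\tau)-x(t))/\tau\in\p f(x(t))$. Hence the proximal
sequence is $x_k=x(k\tau)$. The function $x_{k-1}-x_k$ equals $\tau$ on $(0,v(k\tau)^2)$, and therefore
$$
\sum_{k=1}^\infty\|x_k-x_{k-1}\|\ge\tau\sum_{k=1}^\infty v(k\tau)\ge\int_\tau^\infty v
\ge\Lambda_\varphi(\Delta)-\tau v(0).\qedhere
$$
\end{proof}

Combining Theorem \ref{thm:upper}, Proposition \ref{prop:eval} and Theorem \ref{thm:sharp}, we obtain the
following characterization.

\begin{corollary}\label{cor:iff}
Let $X$ be infinite-dimensional, $\varphi\in\K(0,\eta)$ and $\tau>0$. Then (\ref{test1}) holds if and only
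if, for every proper, lower semi-continuous, convex $f$ satisfying (\ref{GEB}) for some $r>0$ and every
$x_0\in B_r(\bar x)\cap\{f<f_*+\eta\}$, the sequence (\ref{PPA}) with $\tau_k\equiv\tau$ has finite length.
The same equivalence holds for the subgradient flow.
\end{corollary}

\begin{remark}\label{rem:smooth}
Restricting $f$ in Theorem \ref{thm:sharp} to the span of $x_0,\dots,x_n$ preserves (\ref{GEB}) and the
first $n$ proximal steps. Thus $\Lambda_\varphi(\Delta)$ is also the best bound for (\ref{PPA}) that is
valid in all finite dimensions simultaneously. Infinite length also occurs for smooth functions. The Moreau
envelope $\min_z\{f(z)+\frac1{2\tau}\|z-\cdot\|^2\}$ has a $1/\tau$-Lipschitz continuous gradient and, by
the triangle inequality, satisfies (\ref{GEB}) with $\varphi(s)+\sqrt{2\tau s}$. The gradient method with
step-size $\tau$ on this envelope produces the sequence in Theorem \ref{thm:sharp} (ii).
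\end{remark}

\begin{remark}
The sufficiency of (\ref{test1}) cannot be obtained from the KL condition, which may fail as soon as the
integral (\ref{old}) diverges. Indeed, let $\phi$ be as above, $s_n:=2^{-n}\Delta$ and
$c_n:=s_n/\varphi(s_n)$, and let $\{e_n\}$ be orthonormal. The function
$$
f(x):=\max\Big\{\phi(\|x\|),\ \sup_nc_n\ip{e_n}x\Big\}
$$
satisfies (\ref{GEB}), and at $\varphi(s_n)e_n$ it has the value $s_n$ and the subgradient $c_ne_n$. Thus
(\ref{KL}) would give $\psi(s_n)-\psi(s_{n+1})\ge s_n\psi'(s_n)/2\ge\varphi(s_n)/2$ for large $n$. This is
impossible because $\sum_n\varphi(s_n)=\infty$.
\end{remark}

\section{\bf An application: the length of adaptive heavy ball iterates}

In this section $f:X\to\RR$ is convex, $\nabla f$ is $L$-Lipschitz continuous and $S\ne\emptyset$. For any
sequence $\{x_k\}$ we write $m_k:=x_k-x_{k-1}$. We recall the method proposed in \cite{J2023}, admitting
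also $\beta=0$, which gives the gradient method.

\begin{algorithm}[Adaptive heavy ball method, \cite{J2023}]\label{alg}
Fix $\mu_0\in[0,1)$ and a cap $\beta\in[0,\infty]$. Let $\alpha:=(1+\mu_0)/L$, $x_{-1}=x_0$ and
$\tilde\gamma_0=0$. For $k\ge0$ let $g_k:=\nabla f(x_k)$, let $\beta_k$ be the point of $[0,\beta]$ nearest
to
\begin{align}\label{quot}
\frac{\alpha\ip{g_k}{m_k}-\tilde\gamma_k}{\|m_k\|^2},
\end{align}
with $\beta_k:=0$ if $m_k=0$, and update
\begin{align*}
x_{k+1}&=x_k-\alpha g_k+\beta_km_k,\\
\tilde\gamma_{k+1}&=\|m_{k+1}\|^2-\alpha\left(f(x_k)-f_*+\frac1{2L}\|g_k\|^2\right)+\beta_k\tilde\gamma_k.
\end{align*}
\end{algorithm}

Let $c_0:=2(1-\mu_0^2)/L$. The proof of \cite[Lemma 4.2]{J2023}, which does not use the dimension of $X$,
shows that for all $z\in S$
$$
\|x_k-z\|^2-\|x_{k+1}-z\|^2\ge c_0(f(x_k)-f_*)-\beta_k^2\|m_k\|^2
+2\beta_k\left(\alpha\ip{g_k}{m_k}-\tilde\gamma_k\right).
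$$
If $\beta_k>0$, then the quotient (\ref{quot}) is at least $\beta_k$. Therefore
\begin{align}\label{fejer}
\|x_k-z\|^2-\|x_{k+1}-z\|^2\ge c_0(f(x_k)-f_*)+\beta_k^2\|m_k\|^2.
\end{align}

\begin{theorem}\label{thm:hb}
Assume that $f$ satisfies (\ref{GEB}) and that some iterate of Algorithm \ref{alg} lies in $B_r(\bar x)$.
Then $\sum_k\|m_k\|<\infty$ in each of the following cases:
\begin{enumerate}[leftmargin=0.9cm]
\item[\emph{(i)}] $\beta<(1-\mu_0)/2$ and $\varphi$ satisfies (\ref{test1});
\item[\emph{(ii)}] $\beta\in[0,\infty]$ is arbitrary and $\varphi$ satisfies (\ref{test2}).
\end{enumerate}
\end{theorem}

\begin{proof}
Let $s_k:=f(x_k)-f_*$ and $d_k:=d(x_k,S)$, and let $C$ denote constants independent of $k$ and $n$. By
(\ref{fejer}) the iterates eventually stay in $B_r(\bar x)$, and $\sum_{j\ge k}s_j\le d_k^2/c_0$. Hence
$d_k\le\varphi(s_k)$ for all large $k$.

(i) We use the standard energy $E_k:=s_k+\frac\beta{2\alpha}\|m_k\|^2$, see \cite{OCBP2014} for instance.
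From $s_{k+1}\le s_k+\ip{g_k}{m_{k+1}}+\frac L2\|m_{k+1}\|^2$ and $\alpha g_k=\beta_km_k-m_{k+1}$ we obtain
$$
E_k-E_{k+1}\ge a\|m_{k+1}\|^2,\qquad a:=\frac{1-\beta}\alpha-\frac L2>0.
$$
Thus $E_k$ decreases to $0$, and $\sum_{j\ge k}E_j\le C(\varphi(E_k)^2+E_k)$ for large $k$. Let
$I_n:=\{k:e^{-n-1}<E_k\le e^{-n}\}$ and $l_n:=\sum_{k\in I_n}\|m_{k+1}\|$. By the Cauchy-Schwarz inequality,
$l_n^2\le|I_n|e^{-n}/a\le C\sum_{k\in I_n}E_k$. Consequently, for large $n$,
$$
\sum_{i=n}^{2n-1}l_i\le\Big(n\sum_{i\ge n}l_i^2\Big)^{1/2}\le C\sqrt n\left(\varphi(e^{-n})+e^{-n/2}\right).
$$
The right hand side is summable over $n=2^j$, because (\ref{test1}) says that $\varphi(e^{-y})/\sqrt y$ is
integrable at infinity. Since $m_{k+1}=0$ whenever $E_k=0$, this proves (i).

(ii) If $s_k=0$, then $m_{k+1}=0$ by (\ref{fejer}) with $z=x_k$. Otherwise we use $\|g_k\|^2\le2Ls_k$ and
(\ref{fejer}) to get
$$
\sqrt{s_k}\,\|m_{k+1}\|\le\alpha\sqrt{2L}\,s_k+\sqrt{s_k}\,\beta_k\|m_k\|\le C(d_k^2-d_{k+1}^2).
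$$
For large $k$ we have $s_k\ge\varphi^{-1}(d_k)$, and hence
$$
\|m_{k+1}\|\le2C\int_{d_{k+1}}^{d_k}\frac{\rho\,d\rho}{\sqrt{\varphi^{-1}(\rho)}}.
$$
The substitution $\rho=\varphi(s)$ turns the integrand into
$\varphi(s)\varphi'(s)s^{-1/2}\le\varphi(s)^2s^{-3/2}$, and (ii) follows by summation.
\end{proof}

The rest of this section is devoted to the converse of (ii).

\begin{theorem}\label{thm:hbsharp}
There is an absolute constant $\beta_*<1$ with the following property. Let $L>0$ and $\mu_0\in[0,1)$, and let
$\varphi\in\K(0,\eta)$ satisfy
\begin{align}\label{div}
\lim_{s\to0}\frac{\varphi(s)}{\sqrt s}=\infty\quad\mbox{and}\quad\int_0\frac{\varphi(s)^2}{s^{3/2}}\,ds=\infty.
\end{align}
Then there exist a convex function $f:\RR^4\to\RR$ with $L$-Lipschitz continuous gradient and $S=\{0\}$,
satisfying (\ref{GEB}) for some $r>0$, and a point $x_0$ such that, for every cap $\beta\in[\beta_*,\infty]$,
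the iterates of Algorithm \ref{alg} converge to $0$ and have infinite length.
\end{theorem}

Multiplying $f$ and $L$ by the same positive constant does not change the iterates, and (\ref{div}) is
invariant under rescaling of $s$. We therefore assume from now on that $\alpha=1$ and $L=1+\mu_0\in[1,2)$.

The difficulty is that the algorithm selects $\beta_k$ itself, using the values of $f$. The next lemma
identifies the values that make it select prescribed coefficients. Define the quadratic form
$$
Q(m,m',m''):=\|m'\|^2+\ip{m''-m}{m'}-\frac1{2L}\|m-m'\|^2.
$$

\begin{lemma}\label{lem:cons}
Let $\{x_k\}_{k\ge-1}$ satisfy $m_0=0$ and $m_k\ne0$ for $k\ge1$, and let $b_k\in[0,\beta]$ be real numbers
with $b_0=0$. If
\begin{align}\label{cons}
\nabla f(x_k)=b_km_k-m_{k+1},\qquad f(x_k)-f_*=Q(b_km_k,m_{k+1},m_{k+2})
\end{align}
for all $k\ge0$, then Algorithm \ref{alg} started at $x_0$ produces $\{x_k\}$.
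\end{lemma}

\begin{proof}
We show by induction that the algorithm produces $x_0,\dots,x_k$ with
$\tilde\gamma_k=-\ip{m_{k+1}}{m_k}$ and $\beta_k=b_k$. This is clear for $k=0$. If it holds for $k$, then
by (\ref{cons}) the next iterate is $x_{k+1}$ and
$$
\tilde\gamma_{k+1}=-\ip{m_{k+2}-b_km_k}{m_{k+1}}-b_k\ip{m_{k+1}}{m_k}=-\ip{m_{k+2}}{m_{k+1}}.
$$
Hence the quotient (\ref{quot}) at step $k+1$ equals
$\ip{g_{k+1}+m_{k+2}}{m_{k+1}}/\|m_{k+1}\|^2=b_{k+1}$.
\end{proof}

Given $b\in(0,1)$, we call $\{x_k\}_{k\ge0}$ a \emph{$b$-orbit} of a function $F$ if
$\nabla F(x_k)=bm_k-m_{k+1}$ for all $k\ge1$, and we call
$$
F(x_k)-Q(bm_k,m_{k+1},m_{k+2}),\qquad k\ge1,
$$
its \emph{defects}. When functions of separate variables are added, the defects of their $b$-orbits add.
We will construct a slow orbit on the line with positive defects $R_k$, and cancel them by a rotating orbit
in the plane whose steps have length at least $\sqrt{R_k}$. A fourth variable will allow us to start with
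zero momentum.

We will use the following extension theorem (\cite{ALM2018,AM2017}). Let $U\subset\RR^n$ be any nonempty
set and $N>0$. Values $F:U\to\RR$ and gradients $G:U\to\RR^n$ extend to a convex function on $\RR^n$ with
$N$-Lipschitz continuous gradient if and only if
\begin{align}\label{ext}
F(x)-F(x')-\ip{G(x')}{x-x'}-\frac1{2N}\|G(x)-G(x')\|^2\ge0,\quad\forall x,x'\in U.
\end{align}

We say that a sequence $\{a_k\}_{k\ge0}$ of positive numbers is \emph{$(A,\ep)$-regular} if $a_k\to0$ and
the differences $\delta_k:=a_k-a_{k+1}$ satisfy
$$
0<\delta_k\le\ep a_k,\qquad|\delta_{k+1}-\delta_k|\le A\,\delta_k^2/a_k,\qquad\forall k\ge0.
$$
This property is preserved under multiplication by a positive constant.

\begin{lemma}\label{lem:slow}
There is an absolute constant $A$ with the following property. Let $\varphi$ satisfy (\ref{div}), and let
$b\in(0,1)$ and $\ep>0$. Then there exist a convex function $h:\RR\to[0,\infty)$ and a $b$-orbit
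$\rho_k\to0$ of $h$ such that
\begin{enumerate}[leftmargin=0.9cm]
\item[\emph{(i)}] $h(0)=0$, $h'$ is $1$-Lipschitz continuous, and $|\rho|\le\frac12\varphi(h(\rho))$ for all
small $|\rho|$;
\item[\emph{(ii)}] the defects are the terms $R_1,R_2,\dots$ of a positive sequence $\{R_k\}_{k\ge0}$ for
which $\{\sqrt{R_k}\}$ is $(A,\ep)$-regular and $\sum_k\sqrt{R_k}=\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Only the behavior of $\varphi$ near $0$ matters, so we may assume $\varphi\in\K(0,\infty)$. We first smooth
its derivative. Let $u_0:=\varphi'$ and $u_{i+1}(s):=\int_0^1t\,u_i(ts)\,dt$ for $i=0,1$. These functions are
positive and nonincreasing, and
$$
u_i\le2u_{i+1},\qquad su_{i+1}'=u_i-2u_{i+1},\qquad\int_0^su_{i+1}\le\varphi(s).
$$
For a large number $M$ put $u(s):=\frac18u_2(s)+M/\sqrt s$ and $\psi(s):=\int_0^su$. Then $u$ is a
nonincreasing $C^2$ function with
\begin{align}\label{h1}
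s|u'|+s^2|u''|\le Cu,\qquad su^2\ge M^2,\qquad u\ge\varphi'/32,
\end{align}
and $\psi(s)\le\varphi(s)/4$ for small $s$ by (\ref{div}). In this proof $C$ denotes absolute constants, and
the estimates hold once $M$ is large enough in terms of $b$. The symbol $o(1)$ refers to $M\to\infty$ with
$b$ fixed, and is uniform in $t$ and $k$.

Let $\tau:=1/(1-b)$ and define functions of $t\in\RR$ by
$$
E'=-\frac\tau{u(E)^2},\quad E(0)=1,\qquad G:=\frac1{u(E)},\qquad\xi:=-\frac{E'}E=\frac{\tau G^2}E.
$$
By (\ref{h1}) we have $0<\xi\le\tau/M^2$. Hence $E$ exists and is positive on $\RR$, and both $E$ and $G$
decrease to $0$ as $t\to\infty$. Differentiating and using (\ref{h1}), we find
$$
|G'|\le C\xi G,\qquad|\xi'|\le C\xi^2,\qquad|G''|\le C\xi^2G.
$$
In particular $\log E$, $\log G$ and $\log\xi$ are Lipschitz continuous with constant $C\tau/M^2$.
Consequently the series $\sigma(t):=\sum_{j\ge0}b^jG(t-1-j)$ converges together with its first two
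derivatives, and
\begin{align}\label{h2}
\sigma=(1+o(1))\tau G,\qquad|\sigma'|\le C\tau\xi G,\qquad|\sigma''|\le C\tau\xi^2G.
\end{align}
Since $\frac d{dt}\psi(E)=-\tau G$, we may define
$$
\rho_k:=\sum_{j>k}\sigma(j)=(1+o(1))\,\psi(E(k)),\qquad k\ge0.
$$
Let $h$ be the even function with $h(0)=0$ whose derivative satisfies $h'(\rho_k)=G(k)$, is affine on each
$[\rho_{k+1},\rho_k]$, and is constant on $[\rho_0,\infty)$. The slopes $(G(k)-G(k+1))/\sigma(k+1)$ of $h'$
lie in $[0,C/M^2]$. Thus $h$ is convex and $h'$ is $1$-Lipschitz continuous. The identity
$\sigma(k+1)=b\sigma(k)+G(k)$ shows that $\{\rho_k\}$ is a $b$-orbit of $h$.

We have $h(\rho_k)-h(\rho_{k+1})=W(k)$, where $W(t):=\frac12\sigma(t+1)(G(t)+G(t+1))$. By (\ref{h2}) and
$\tau G^2=\xi E=-E'$,
$$
W=(1+o(1))\,\xi E,\qquad|W'|\le C\xi^2E,\qquad h(\rho_k)=(1+o(1))E(k).
$$
For large $k$ and $\rho\in[\rho_{k+1},\rho_k]$ it follows that $\rho\le(1+o(1))\varphi(E(k))/4$ and
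$h(\rho)\ge(1-o(1))E(k)$. The concavity of $\varphi$ now gives (i).

The defects are $R_k:=h(\rho_k)-V(k)$, where $V(t):=Q(b\sigma(t),\sigma(t+1),\sigma(t+2))$. By (\ref{h2}),
$$
|V^{(i)}|\le C\tau^2\xi^iG^2=C\tau\xi^{i+1}E=o(1)\,\xi^iE,\qquad i=0,1,2.
$$
Therefore, with $E$ and $\xi$ evaluated at $k$,
$$
R_k=(1+o(1))E,\qquad R_k-R_{k+1}=(1+o(1))\,\xi E,\qquad|R_k-2R_{k+1}+R_{k+2}|\le C\xi^2E.
$$
For $a_k:=\sqrt{R_k}$ we have $\delta_k=(R_k-R_{k+1})/(a_k+a_{k+1})$. Hence
$\delta_k=(\frac12+o(1))\xi a_k$ and $|\delta_{k+1}-\delta_k|\le C\xi^2a_k$. So $\{a_k\}$ is
$(A,\ep)$-regular with an absolute constant $A$, provided $M$ is large. Finally, by (\ref{h1}),
$$
\sum_{k\ge0}\sqrt{R_k}\ge\frac12\int_0^\infty\sqrt E\,dt=\frac1{2\tau}\int_0^1\sqrt s\,u(s)^2\,ds
\ge\frac1{C\tau}\int_0^1\sqrt s\,\varphi'(s)^2\,ds.
$$
The last integral is infinite, by (\ref{div}) and Hardy's inequality
$\int_0^1\varphi^2s^{-3/2}\,ds\le16\int_0^1\sqrt s\,(\varphi')^2\,ds$.
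\end{proof}

The planar orbit is modeled on the cycles through roots of unity which Goujaud, Taylor and Dieuleveut
\cite{GTD2023} constructed for the heavy ball method with constant parameters. In our situation the polygon
has to shrink at a prescribed rate, and the function values along it are prescribed as well.

\begin{lemma}\label{lem:fast}
For every $A>0$ there is $\theta\in(0,1)$, depending only on $A$, with the following property. Let
$1-\theta^3\le b<1$ and let $\{\sqrt{R_k}\}$ be $(A,\theta^4)$-regular. Then there exist a strongly convex
function $q:\RR^2\to[0,\infty)$ with $q(0)=0$ and $1$-Lipschitz continuous gradient, and a $b$-orbit
$y_k\to0$ of $q$ with defects $-R_k$, such that $|y_{k+1}-y_k|\ge\sqrt{R_k}$ for all $k$.
\end{lemma}

\begin{proof}
We identify $\RR^2$ with $\mathbb C$. Let $\theta:=2\pi/K$ with a large integer $K$, and put
$$
\omega:=e^{i\theta},\qquad\la:=(1+b)(1-\cos\theta)=\theta^2+O(\theta^4).
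$$
All constants in this proof depend only on $A$.

Consider a sequence $y_k=a_k\omega^k$ with real $a_k$ and its increments $m_k=y_k-y_{k-1}$. Then
$Q(bm_k,m_{k+1},m_{k+2})=\Q(a_{k-1},a_k,a_{k+1},a_{k+2})$ for a quadratic form $\Q$ on $\RR^4$ that is
independent of $k$ and has bounded coefficients. Since $\ip{y_j}{y_k}=a_ja_k\cos((j-k)\theta)$, these
coefficients differ by $O(\theta^2)$ from those for $\theta=0$, in which case $\Q$ depends only on the
differences of its arguments. Hence $\nabla\Q(\mathbf1)=O(\theta^2)$ for $\mathbf1:=(1,1,1,1)$. Moreover,
$$
\Q(\mathbf1)=2(1-\cos\theta)\left(1+(1-b)\cos\theta\right)-\frac{\la^2+(1-b)^2\sin^2\theta}{2L}
=\theta^2+O(\theta^4).
$$
Thus $\kappa:=\Q(\mathbf1)-\la/2=\theta^2/2+O(\theta^4)$ is positive. We choose $a_k:=\sqrt{R_k/\kappa}$ and
write $\delta_k:=a_k-a_{k+1}$. Then $|y_{k+1}-y_k|\ge a_k\sin\theta\ge\sqrt{R_k}$.

For $k\ge1$, the function $q$ must have at $y_k$ the value $\Q(a_{k-1},\dots,a_{k+2})-R_k$ and the gradient
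$bm_k-m_{k+1}$. We write these as $\frac\la2|y_k|^2+e_k$ and $\la y_k+\omega^kv_k$. Direct calculation gives
\begin{align*}
e_k&=a_k\ip{\nabla\Q(\mathbf1)}{\mathbf d_k}+\Q(\mathbf d_k),\qquad
\mathbf d_k:=(\delta_{k-1},\,0,\,-\delta_k,\,-\delta_k-\delta_{k+1}),\\
v_k&=-i(1-b)a_k\sin\theta+\omega\delta_k-b\bar\omega\delta_{k-1}.
\end{align*}
By regularity, $\delta_k\le\theta^4a_k$, $|\delta_{k+1}/\delta_k-1|\le A\theta^4$ and
$|\mathbf d_{k+1}-\mathbf d_k|\le C\delta_k^2/a_k$. Together with $1-b\le\theta^3$, this yields
\begin{gather}
|e_k|\le C\theta^6a_k^2,\qquad|v_k|\le C\theta^4a_k,\label{f1}\\
|e_{k+1}-e_k|\le C\theta^2\delta_k^2,\qquad|v_{k+1}-v_k|\le C\theta^4\delta_k,\qquad
|\operatorname{Re}v_k|\le C\theta^3\delta_k.\label{f2}
\end{gather}
We add the origin as one more data point, with $e=v=0$. We claim that any two data points satisfy
\begin{align}\label{f3}
\begin{split}
|\omega^jv_j-\omega^kv_k|&\le C\theta^3|y_j-y_k|,\\
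|e_j-e_k-\ip{\omega^kv_k}{y_j-y_k}|&\le C\theta^3|y_j-y_k|^2.
\end{split}
\end{align}
If the two points lie on different rays, or if one of them is the origin, then
$|y_j-y_k|\ge\max\{|y_j|,|y_k|\}\sin\theta$, and (\ref{f3}) follows from (\ref{f1}). Suppose next that they
lie on the same ray, so that $|j-k|\ge K$. Let $n$ be any index between $j$ and $k$, endpoints included. The
distance $|y_j-y_k|=|a_j-a_k|$ is a sum of consecutive differences $\delta_l$. At least $K$ of them have
$|l-n|\le K$, and each of these is at least $\delta_n/2$ because $KA\theta^4$ is small. Hence
$\delta_n\le\theta|y_j-y_k|$. Summing (\ref{f2}) now gives
$$
|v_j-v_k|\le C\theta^4|y_j-y_k|,\qquad|e_j-e_k|\le C\theta^3|y_j-y_k|^2,
$$
while $|\ip{\omega^kv_k}{y_j-y_k}|=|\operatorname{Re}v_k|\,|y_j-y_k|\le C\theta^4|y_j-y_k|^2$. This proves
(\ref{f3}).

Fix $K$ so large that $C\theta^3\le\la/8$ in (\ref{f3}) and $\la\le2/5$. The values $\frac\la4|y_k|^2+e_k$
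and the gradients $\frac\la2y_k+\omega^kv_k$ then satisfy (\ref{ext}) with $N=2\la$, because
$$
\frac\la4-\frac\la8\ge\frac1{4\la}\left(\frac\la2+\frac\la8\right)^2.
$$
Let $q_0$ be a corresponding convex extension. It is nonnegative, since $q_0(0)=0$ and $\nabla q_0(0)=0$.
The function $q(y):=q_0(y)+\frac\la4|y|^2$ has all the required properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hbsharp}]
Let $A$ be the constant of Lemma \ref{lem:slow} and let $\theta$ be given by Lemma \ref{lem:fast}. Let
$\delta>0$ be a small absolute constant and put $t:=1-\delta$. The $O$-terms below are uniform in
$L\in[1,2)$.

We first choose $b$ together with the fourth variable. Let $g$ be the positive root of
\begin{align}\label{root}
t^3+tg-\frac{g^2}{2L}=\frac{tg}{2\delta}.
\end{align}
Then $g=2\delta+O(\delta^2)$. Set $b:=t-g$ and $\nu:=g\delta/t$. For small $\delta$ we have
$1-\theta^3\le b<t$ and $0<\nu<1$, and we take $\beta_*:=t$. The sequence $z_k:=t^k/\delta$ has the increments
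$-t^{k-1}$, and $H(z):=\frac\nu2z^2$ satisfies $H'(z_k)=gt^{k-1}$. Hence $\{z_k\}$ is a $b$-orbit of $H$,
and by (\ref{root}) its defects vanish.

Take $h$, $\rho_k$ and $R_k$ from Lemma \ref{lem:slow} with $\ep=\theta^4$, and then $q$ and $y_k$ from
Lemma \ref{lem:fast}. Define
$$
F(z,y,\rho):=H(z)+q(y)+h(\rho)\quad\mbox{on }\RR\times\RR^2\times\RR.
$$
This function is convex with $1$-Lipschitz continuous gradient. By Lemma \ref{lem:slow} (i) and (\ref{div}),
there is a constant $C'$ such that
\begin{align}\label{Fgeb}
\|x\|\le C'\sqrt{F(x)}+\tfrac12\varphi(F(x))\le\varphi(F(x))\quad\mbox{for all }x\mbox{ near }0.
\end{align}
For each integer $n\ge0$, the points $X_k:=(z_k,y_{k+n},\rho_{k+n})$, $k\ge0$, form a $b$-orbit of $F$ with
zero defects. This orbit converges to $0$, and it has infinite length because $\sum_k\sqrt{R_k}=\infty$.

It remains to enter this orbit from a state with zero momentum. Let $c:=1+\delta/2$ and define
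$$
x_{-1}=x_0:=X_1-c\,(X_1-X_0),\qquad x_k:=X_k\quad\mbox{for }k\ge1.
$$
Put $b_0:=0$, $b_1:=b/c$ and $b_k:=b$ for $k\ge2$. Since $b_1m_1=b(X_1-X_0)$, the function $F$ satisfies
(\ref{cons}) for all $k\ge1$. For $k=0$, condition (\ref{cons}) asks for the gradient $-m_1$ and the value
$Q(0,m_1,m_2)$ at $x_0$. We will show that these data are compatible, in the sense of (\ref{ext}) with $N=L$,
with the values and gradients of $F$ on
$$
U:=[-z_1,z_1]\times\{(y,\rho):|y|^2+\rho^2\le r_1^2\},
$$
provided $r_1>0$ is small and $n$ is large.

As $n\to\infty$, the point $x_0$ and the prescribed gradient and value converge to $(z_1+c,0,0)$, $(c,0,0)$
and $F_0:=c^2+ct-\frac{c^2}{2L}$ respectively. By continuity and compactness, it therefore suffices to prove
that the two functions
\begin{align*}
D_1(z)&:=H(z)-F_0-c\,(z-z_1-c)-\frac1{2L}(c-\nu z)^2,\\
D_2(z)&:=F_0-H(z)-\nu z\,(z_1+c-z)-\frac1{2L}(c-\nu z)^2
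\end{align*}
are strictly positive on $[-z_1,z_1]$. Since $\nu z_1=g<c$ and $\nu<1$, we have $0<c-\nu z\le z_1+c-z$ on
this interval. As $L\ge1$, it follows that
$$
D_1'(z)=-(c-\nu z)\left(1-\frac\nu L\right)\le0,\qquad
D_2'(z)=-\nu\left(z_1+c-z-\frac{c-\nu z}L\right)\le0.
$$
So we only need to check $z=z_1$. Both sides of (\ref{root}) equal $H(z_1)$, and
$ct-t^3-tg=\delta/2+O(\delta^2)$. Hence, for small $\delta$,
\begin{align*}
D_1(z_1)&=\frac{g(c-g)}L-(ct-t^3-tg)=\left(\frac2L-\frac12\right)\delta+O(\delta^2)>0,\\
D_2(z_1)&=\left(1-\frac1L\right)c\,(c-g)+(ct-t^3-tg)\ge\frac\delta2+O(\delta^2)>0.
\end{align*}

Fix such an $r_1$, and take $n$ so large that in addition $x_k\in U$ for all $k\ge1$. Pairs of points in $U$
satisfy (\ref{ext}) with $N=L$, because $F$ is convex and $\nabla F$ is $1$-Lipschitz continuous. The
extension theorem thus provides a convex function $f$ with $L$-Lipschitz continuous gradient that has the
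prescribed values and gradients on $U\cup\{x_0\}$. As $U$ is a neighborhood of $0$, we have $S=\{0\}$ and
$f_*=0$, and (\ref{GEB}) follows from (\ref{Fgeb}). All $b_k$ lie in $[0,\beta_*]$, so by Lemma
\ref{lem:cons} Algorithm \ref{alg} produces $\{x_k\}$ for every cap $\beta\ge\beta_*$.
\end{proof}

For $\varphi(s)=Cs^{1/p}$, condition (\ref{test2}) holds when $p<4$ and (\ref{div}) holds when $p\ge4$. In
the setting of \cite[Theorem 4.4]{J2023} we therefore have the following result.

\begin{corollary}
Let $\beta\in[1,\infty]$, $\mu_0\in[0,1)$ and $p\ge2$. If $p<4$, then the iterates of Algorithm \ref{alg}
have finite length whenever $f$ has growth of order $p$ on a ball $B_r(\bar x)$ that they enter. If
$p\ge4$, then this fails for some convex function on $\RR^4$ with $L$-Lipschitz continuous gradient.
\end{corollary}

\begin{remark}
The first condition in (\ref{div}) is mild. Since $f-f_*\le\frac L2d(\cdot,S)^2$, condition (\ref{GEB}) can
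hold at a boundary point of $S$ only if $\liminf_{s\to0}\varphi(s)/\sqrt s>0$. Under this weaker assumption,
the same proof gives Theorem \ref{thm:hbsharp} with $\varphi$ replaced by a constant multiple of itself in
(\ref{GEB}). For caps in the interval $[(1-\mu_0)/2,\beta_*)$ we know only that (\ref{test2}) is sufficient.
We have not determined the cap at which (\ref{test1}) ceases to suffice.
\end{remark}

\end{document}
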